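# Picky Customers Cost a Square Root of the Horizon: Minimax Preference-Free Exploration in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-free exploration, an agent explores an unknown environment and must then return a near-optimal policy for every weighting of $m$ objectives. In tabular MDPs this has the same horizon dependence as learning one objective. We show that linear function approximation changes the answer by a factor of exactly $\sqrt H$.

Consider a linear MDP with $d$ features, $A$ actions and horizon $H$. One objective can be learned with $\widetilde O(dH^3\log A/\epsilon^2)$ episodes. We prove that the minimax cost of $m$ objectives is
$$\widetilde\Theta\big(dH^3(\sqrt H\log A+m)/\epsilon^2\big)$$
for small $\epsilon$, when $\log d\lesssim m\le d$ and $\log d\le\log A\le d/H$. For reward-free exploration over all nonnegative linear rewards with return at most $H$, the minimax cost is $\widetilde\Theta(d^2H^{7/2}/\epsilon^2)$ when $A\ge d\ge H^4$. The upper bounds use a regression whose weights depend on the next state. The lower bounds use environments in which the low-noise route to a state differs from customer to customer.

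## 1 Introduction

A reinforcement learning system often serves many users in one environment, and the users weigh its objectives differently. Wu, Braverman and Yang (2021) formalized this as *preference-free exploration* (PFE). For tabular MDPs, their upper and lower bounds differ by one factor of the horizon $H$. They traced this factor to a specific obstacle. Sharp algorithms adapt to the variance of the value function, and that variance depends on a preference which the explorer does not have.

In tabular MDPs the obstacle has turned out to be harmless (Ménard et al., 2021; Zhang et al., 2021; Chen and Zhang, 2026). Each state-action pair is estimated from its own samples, so the noise is automatically small wherever the customer's variance is small.

With features this reasoning fails. A pair is then estimated from samples of other pairs, which may be much noisier for the same customer. For linear MDPs, the same factor $H$ still separates the best reward-free bounds we know of, $\widetilde O(d^2H^4/\epsilon^2)$ and $\Omega(d^2H^3/\epsilon^2)$ (Hu et al., 2023).

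We show that the obstacle is real, and we determine its price in two settings.

**Setting (i): Preference-Free Exploration.** Transitions and objectives are linear in $d$ known features. After exploring, the agent must serve every preference over the $m$ objectives.

**Contribution (i).** We prove matching bounds of order $dH^3(\sqrt H\log A+m)/\epsilon^2$, up to logarithmic factors. Logarithmically many objectives already cost $\sqrt H$ times as much as one. This holds with rewards in $[0,1]$, even if the agent is given a short list of its future customers in advance.

**Setting (ii): Reward-Free Exploration.** The agent must serve every nonnegative linear reward whose return is at most $H$. After rescaling, this is the bounded-return convention of Jiang and Agarwal (2018).

**Contribution (ii).** We prove matching bounds of order $d^2H^{7/2}/\epsilon^2$. A single reward costs $\widetilde O(d^2H^3/\epsilon^2)$ under the same convention, so the price is again $\sqrt H$.

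**Paper Layout.** Section 2 fixes the model. Section 3 presents the algorithm and the bounds for PFE, and Section 4 treats reward-free exploration. Section 5 discusses earlier work, and Section 6 lists what remains open. The proofs are in the appendices.

## 2 Preliminaries

The MDP has a finite but arbitrarily large state set, $A\ge2$ actions, horizon $H$ and a fixed initial state $x_1$. We write $z=(x,a)$ for a state-action pair. It is a *linear MDP* (Jin et al., 2020b):
$$P_h(y\mid z)=\phi(z)^\top\mu_h(y),\qquad \|\phi(z)\|_2\le1,\qquad \Big\|\sum_y|\mu_h(y)|\Big\|_2\le\sqrt d .$$
The features $\phi(z)\in\mathbb R^d$ are known. The measures $\mu_h$ are unknown and may change with $h$. We write $P_hf(z)=\sum_yP_h(y\mid z)f(y)$.

The objectives are the columns of known matrices $\Theta_h\in\mathbb R^{d\times m}$. A preference $w\in\mathbb R^m$ induces the reward $r_h(z)=\phi(z)^\top\Theta_hw$ and the values $V_h^\pi(x;w)$ and $V^*_h(x;w)$. Without loss of generality $m\le dH$. We call $w$ *admissible* if, for all $h$ and $x$,
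$$r_h\ge0,\qquad \|\Theta_hw\|_2\le H\sqrt d,\qquad V_h^*(x;w)\le H .$$
This covers both rewards in $[0,1]$ and rewards with bounded return.

Below, $c$ and $C$ are absolute constants, and $\lesssim$ hides such a constant. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(dH/\epsilon\delta)$ and nothing else. The map $\mathrm{clip}_J$ is the projection onto an interval $J$.

## 3 Preference-Free Exploration

**Problem Setups.** The agent explores for $K$ episodes. It then maps each preference $w$ to a policy $\pi_w$ without further interaction. It is $(\epsilon,\delta)$-PAC if
$$\Pr\big\{V_1^*(x_1;w)-V_1^{\pi_w}(x_1;w)\le\epsilon\ \text{ for all admissible }w\big\}\ge1-\delta .$$
Our algorithm outputs deterministic Markov policies. Our lower bounds allow randomized, history-dependent ones.

**Connections to Single-Objective RL.** With one objective, a sample can be weighted by the inverse variance of its next-state value. With many objectives, a sample may be quiet for one customer and noisy for another. We therefore run a separate regression for every possible next state. A sample receives a large weight for those next states that it is known to reach only rarely.

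### 3.1 A Sample-Efficient Exploration Algorithm

In this subsection and in Appendix A, rewards are divided by $4H$, so admissible values are at most $1/4$. Put $\iota=\log(dHK/\delta)$. The symbol $\mathsf p$ denotes a polynomial in $(d,H,\iota)$ that may change from line to line.

We discretize rewards. Let $\mathcal N$ be a set of nonnegative linear rewards with three properties:

- Every admissible reward is within $2/K$ of a member, at every step and pair.
- $\log|\mathcal N|\lesssim m\iota$.
- For each $h$, the members have only $e^{O(d\iota)}$ distinct step-$h$ rewards.

To build it, take a $1/K$-net, in the seminorm $\max_h\|\Theta_hw\|_2$, of the preferences satisfying the first two admissibility conditions. Then move each $\Theta_hw$ to a $1/K$-net of the corresponding step-$h$ vectors. We still write $w$ for members of $\mathcal N$.

A *rough model* consists of ridge-regression operators $\widehat P_h$ and error widths $b_h(z)$; see Lemma 1. From it we compute, for each $w$, a reference value $U_{h+1}\in[0,1]$, an estimate $c_h(z)$ of its mean, and a noise scale $\sigma_h(z)\in[H^{-1/2},1]$. Define
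$$g^w_{h,z}(y)=U_{h+1}(y)-c_h(z),\qquad \omega^w_{h,z}(y)=1+\frac{g^w_{h,z}(y)^2}{\sigma_h(z)}. \tag{1}$$
The weights lie between $1$ and $\bar\omega:=1+\sqrt H$.

**The estimator.** A *task* is a pair $(w,\pi)$. Given tasks $(w_i,\pi_i)_{i\le t}$, an *experiment* runs each $\pi_i$ once.

Fix a step $h$. Let $(z_i,y_i)$ be the transition of run $i$ at that step, and put $\phi_i=\phi(z_i)$ and $\omega_i=\omega^{w_i}_{h,z_i}$. Set
$$\Sigma_t=K^{-2}I+\sum_{i\le t}\phi_i\phi_i^\top,\qquad \Lambda_t(y)=K^{-2}I+\sum_{i\le t}\omega_i(y)\phi_i\phi_i^\top .$$
For a query $(w,z)$, let $a_i=\omega_i(y_i)\,\phi(z)^\top\Lambda_t(y_i)^{-1}\phi_i$ and
$$\chi=\mathbf 1\{\|\phi(z)\|^2_{\Sigma_t^{-1}}\le1/\bar\omega\},\qquad X=\sum_{i\le t}g^w_{h,z}(y_i)\,a_i,\qquad W=\sum_{i\le t}\omega^w_{h,z}(y_i)\,a_i^2. \tag{2}$$
When $\chi=1$, the quantity $c_h(z)+X$ is a nearly unbiased estimate of $P_hU_{h+1}(z)$, and $\sigma_h(z)W$ controls its variance. The *design cost* is the following expectation over the experiment:
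$$F^w_{t,h}(z)=\mathbb E\big[\chi W+(1-\chi)/\bar\omega\big].$$
Its worst total is $\Gamma_t=\max_{w,\pi}\mathbb E^\pi\sum_hF^w_{t,h}(z_h)$.

**Algorithm 1 (Exploration).** Let $\rho=K^{-1/6}$. The integer $n\le\mathsf p$ is fixed in Appendix A.4.

1. Learn a rough model from $K/4$ episodes, and put $J_h(z)=\mathbf 1\{b_h(z)\le\rho\}$. For each $w\in\mathcal N$, start from $U_{H+1}=0$ and compute backwards
$$c_h=\mathrm{clip}_{[0,1]}\widehat P_hU_{h+1},\qquad U_h(x)=\max_a\,(r_h+J_hc_h)(x,a),$$
$$\sigma_h^2=\min\{1,\ \widehat P_h(U_{h+1}^2)-c_h^2+3b_h+1/H\}.$$
Round the regression coefficients to a $1/K$-net. Discard $w$ as soon as some $U_h$ exceeds $1$.
2. For $t=0,\dots,n-1$, use fresh episodes to estimate $\Gamma_t$ within $1/n$, and append a task that attains at least $\Gamma_t-1/n$. Let $t^*$ minimize the estimate.
3. Repeat the experiment of the first $t^*$ tasks $T=\lfloor K/(4n)\rfloor$ times.
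4. Learn a second rough model $(\widehat P_h',b_h')$ from $K/4$ episodes.

**Algorithm 2 (Planning).**

1. Round the preference to a member $w$ of $\mathcal N$.
2. Let $\chi_e,X_e$ be the quantities (2) in repetition $e$. Put $\widehat X_h(z)=\sum_e\chi_eX_e/\sum_e\chi_e$ if $\sum_e\chi_e\ge T/2$, and $\widehat X_h(z)=0$ otherwise.
3. Start from $\widehat V_{H+1}=0$. With $\Delta=\widehat V_{h+1}-U_{h+1}$, compute backwards
$$\widehat Q_h=r_h+J_h\Big(c_h+\mathrm{clip}_{[-\rho,\rho]}\widehat X_h+\mathrm{clip}_{[-\|\Delta\|_\infty,\|\Delta\|_\infty]}\widehat P'_h\Delta\Big),\qquad \widehat V_h=\max_a\widehat Q_h .$$
4. Return the greedy policy of $\widehat Q$.

### 3.2 Theoretical Analysis

We now return to the original reward scale.

**Theorem 1 (An upper bound for PFE).** For $\epsilon,\delta\in(0,1/2)$, Algorithms 1 and 2 are $(\epsilon,\delta)$-PAC with
$$K=\widetilde O\left(\frac{dH^3}{\epsilon^2}\Big(\sqrt H\min\{\log A,d\}+\min\{m,\sqrt{md}\}\Big)+\frac{\mathrm{poly}(d,H)}{\epsilon^{3/2}}\right).$$
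For one known reward, a variant has leading term $\widetilde O(dH^3\min\{\log A,d\}/\epsilon^2)$.

**Theorem 2 (Lower bounds for PFE).** Let $A\ge d\ge H\ge C$, let $C\log d\le m\le dH$, and let $\epsilon\le cH$. In the worst case, every $(\epsilon,10^{-5})$-PAC algorithm needs
$$\text{(a)}\quad K\ge c\,\frac{dH^{7/2}}{\epsilon^2}\min\Big\{\log A,\frac dH\Big\},\qquad\qquad \text{(b)}\quad K\ge c\,\frac{dH^3}{\epsilon^2}\min\{m,\sqrt{md},d^{9/8}\}.$$
Bound (a) holds with rewards in $[0,1]$, even if only a known list of $O(H)$ preferences must be served. Bound (b) holds with rewards in $[0,1]$ when $m\le d$.

**Corollary 3 (The minimax rate of PFE).** Under the conditions of Theorem 2, suppose that $m\le d$ and $\log A\le d/H$. For $\epsilon\le1/\mathrm{poly}(d,H)$ and $\delta\le10^{-5}$, the minimax number of episodes is
$$\widetilde\Theta\big(dH^3(\sqrt H\log A+m)/\epsilon^2\big).$$

**Remark 1.** If $A$ is polynomial in $d$, the condition $\log A\le d/H$ can be dropped, since $\log A$ is then a hidden factor.

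**Remark 2.** The term $m$ refers to general bounded preferences. Preferences in the simplex can be cheaper (Y. Wang, 2026). Bound (a) also holds for the simplex, by taking one objective for each customer on the list.

**Proof Sketch of Theorem 1.** A query enters $W$ through the same weight $\omega$ with which it would enter $\Lambda_t(y)$ as a sample. The design costs of any sequence of tasks therefore telescope, and greedy selection gives $\Gamma_{t^*}=\widetilde O(dH/n)$. The estimation variance then scales with $\sigma_h$. For comparison, it scales with $\sigma_h^2$ for one objective and with $1$ for unweighted regression. Along any policy $\sum_h\sigma_h^2\lesssim1$ in expectation, so $\sum_h\sigma_h\lesssim\sqrt H$. Appendix A gives the proof.

**Proof Sketch of Theorem 2.** About $\sqrt H$ routes pass through each decision point, and they share its informative features. Each customer cares about one kind of outcome. That outcome has probability about $1/H$ on the customer's own route and about $1/\sqrt H$ on the other routes. The explorer can sample every route separately or accept the noisier samples, and either choice loses $\sqrt H$. A geometric constraint makes it optimal for each customer to stay on its own route. Appendix B gives the proof.

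## 4 Reward-Free Exploration

**Problem Setups.** Take $m=dH$, with $w=(\theta_1,\dots,\theta_H)$ and $\Theta_hw=\theta_h$. The agent must then serve every admissible linear reward. Which rewards are admissible depends on the unknown transitions, and Algorithm 1 does not need to know this.

**Corollary 4 (The minimax rate of reward-free exploration).** Let $A\ge d\ge H^4$, $H\ge C$, $\epsilon\le1/\mathrm{poly}(d,H)$ and $\delta\le10^{-5}$. The minimax number of episodes for reward-free exploration with return at most $H$ is
$$\widetilde\Theta\big(d^2H^{7/2}/\epsilon^2\big).$$
The upper bound holds for all $A$, $d$ and $H$.

*Proof.* Apply Theorems 1 and 2(b) with $\sqrt{md}=d\sqrt H\le d^{9/8}$. ∎

**Remark 3.** With returns normalized to $[0,1]$, the rate is $d^2H^{3/2}/\epsilon^2$. A known reward costs $\widetilde O(d^2H/\epsilon^2)$, by Agarwal et al. (2023) or by Theorem 1.

## 5 Related Works

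**Multi-Objective RL.** Wu et al. (2021) introduced PFE for tabular MDPs with stationary transitions. Chen and Zhang (2026) serve $M$ known rewards in a non-stationary tabular MDP with $\widetilde O(SAH^3\log M/\epsilon^2)$ episodes, where $S$ is the number of states. Theorem 2(a) shows that $SA$ cannot be replaced by $d$ in their bound. Y. Wang (2026) obtains logarithmic dependence on $m$ for simplex preferences with a simulator, and notes that the lower bound of Wu et al. does not hold as stated for the simplex. Hu and Yu also study PFE in linear MDPs; we know their work only from the summary in Y. Wang (2026).

**Reward-Free Exploration.** The problem is due to Jin et al. (2020a). Its tabular rates were settled by Ménard et al. (2021), Zhang et al. (2021) and Ridel and Cohen (2026). For linear MDPs with rewards in $[0,1]$, the upper bound went from $d^3H^6/\epsilon^2$ (R. Wang et al., 2020) to $d^2H^5/\epsilon^2$ (Wagenmaker et al., 2022) and then to $d^2H^4/\epsilon^2$ (Hu et al., 2023). Wagenmaker et al. showed that reward-free and reward-aware learning have the same dependence on $d$. Their exploration routine supplies our rough models.

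**Techniques.** Variance-weighted regression underlies the sharp single-reward bounds (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023). Those weights do not depend on the next state. Estimating a reference value separately from a small correction follows Sidford et al. (2018). Our lower bounds borrow the waiting state of Domingues et al. (2021), the use of low-dimensional codes in Wu et al. (2021), and the use of convex position to force unique paths (Hesse, 2003).

## 6 Conclusion

In linear MDPs, serving many objectives raises the horizon exponent from $3$ to $7/2$, and this exponent is exact in both settings studied here.

Several questions remain. We do not settle reward-free exploration when every one-step reward must lie in $[0,1]$. Our upper bound applies there, but the lower bound in Corollary 4 uses large one-step rewards. Our bounds also need not match outside the stated ranges of $d$ and $A$. Finally, the algorithm enumerates a net of preferences, so it is not computationally efficient in general.

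## A Proof of Theorem 1

**Notations.** We use the normalization of Section 3.1. We may assume $K\ge\mathsf p$ for any fixed polynomial. For $f=(f_h)_h$ with $f_h\ge0$, write
$$[f]=\max_\pi\mathbb E^\pi\sum_hf_h(z_h).$$

If $A>(3K)^d$, we first keep at each state only a set of actions whose features form a $1/K$-net. Optimal $Q$-functions are linear with coefficient norm at most $2\sqrt d$, so this loses at most $2H\sqrt d/K$. We may thus assume $\log A\le d\log(3K)$.

We use one standard fact, which follows by telescoping along an optimal policy and along the greedy policy. Suppose $Q_h=f_h+P_hV_{h+1}+e_h$, with $V_h=\max_aQ_h$ and $V_{H+1}=0$. Then for the reward $f$,
$$V_1(x_1)\text{ is within }[|e|]\text{ of the optimal value, and the greedy policy is }2[|e|]\text{-optimal.}\tag{3}$$

### A.1 Good Events and Useful Lemmas

We use the following guarantee of the algorithm CoverTraj (Wagenmaker et al., 2022). Its inputs are a step $h$, tolerances $\gamma_1,\dots,\gamma_R\in(0,1]$ and a confidence $\delta'$. It uses at most
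$$\sum_{j\le R}2^j\gamma_j^{-2}\,\mathrm{poly}\big(d,H,R,\log\tfrac1{\gamma_j\delta'}\big)$$
episodes. Let $G_h=I+\sum\phi\phi^\top$, summed over the collected step-$h$ features. With probability $1-\delta'$, the unit ball is partitioned into sets $\mathcal X_1,\dots,\mathcal X_{R+1}$ such that:

- every policy has $\phi(z_h)\in\mathcal X_j$ with probability at most $2^{1-j}$;
- $\|\phi\|^2_{G_h^{-1}}\le\gamma_j^2$ on $\mathcal X_j$ for $j\le R$.

**Lemma 1 (Rough models).** From $K_0\le K$ episodes, split into $H$ independent batches, one can compute $(\widehat P_h,b_h)$ from batch $h$ with the following property. For each $h$, fix at most $2|\mathcal N|$ functions $f$ that are independent of batch $h$. With probability at least $1-\delta/K$,
$$[b^2]\le\mathsf p_0/K_0\qquad\text{and}\qquad|(\widehat P_h-P_h)f|\le\|f\|_\infty\,b_h\ \text{ everywhere}.$$
Here $\mathsf p_0$ is a fixed polynomial in $(d,H,\iota)$.

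*Proof.* Run CoverTraj for step $h$ with $\gamma_j^2=2^{j-R}$, where $R$ is the largest value that $K_0/H$ episodes allow. Every policy then satisfies
$$\mathbb E^\pi\|\phi(z_h)\|^2_{G_h^{-1}}\le(2R+1)2^{-R}\le\mathsf p/K_0 .$$
Let $\widehat P_hf(z)=\phi(z)^\top G_h^{-1}\sum_i\phi_if(y_i)$. The true coefficient vector has norm at most $\sqrt d\,\|f\|_\infty$. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability $1-\delta'$ the error is at most
$$\|f\|_\infty\big(\sqrt d+\sqrt{d\log(1+K)+2\log(1/\delta')}\big)\,\|\phi(z)\|_{G_h^{-1}}.$$
After a union bound, $b_h(z)=C\sqrt{dH\iota}\,\|\phi(z)\|_{G_h^{-1}}$ suffices. ∎

The rounding in Step 1 adds an error of at most $\|\phi(z)\|_2/K\le\|\phi(z)\|_{G_h^{-1}}$. After enlarging $C$, the error is therefore still at most $b_h$ when $\|f\|_\infty\le1$. In all our backward recursions, the step-$(h+1)$ functions are independent of batch $h$, so Lemma 1 applies.

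**Lemma 2 (Domination).** There are distributions $q_h$ on pairs such that $\Pr^\pi(z_h=z)\le dA\,q_h(z)$ for all $\pi$ and $z$.

*Proof.* Take a maximum-volume basis $\phi(z^1),\phi(z^2),\dots$ of the span of the features (Awerbuch and Kleinberg, 2008). Every feature has coefficients in $[-1,1]$ in this basis. Hence $P_{h-1}(y\mid z)\le\sum_jP_{h-1}(y\mid z^j)$, a measure of mass at most $d$. Normalize it and choose the action uniformly. The case $h=1$ is trivial. ∎

Suppose a random set contains each pair with probability at most $p$. By Lemma 2 and Markov's inequality, with probability $1-\delta'$,
$$\text{every policy visits the set at step }h\text{ with probability at most }dAp/\delta'.\tag{4}$$

**Lemma 3 (Reference values).** On the event of Lemma 1, no rounding of an admissible preference is discarded, and $[1-J]\le\mathsf p_0K^{-2/3}$. Every retained $w$ satisfies
$$|c_h-P_hU_{h+1}|\le b_h,\qquad \max\{P_h(g_{h,z}^2)(z),\,1/H\}\le\sigma_h(z)^2\le1,\qquad[\sigma^2]\le4 .$$

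*Proof.* Markov's inequality gives $[1-J]\le[b^2]/\rho^2$. The bound on $c_h$ is Lemma 1. For a rounded admissible preference, backward induction gives
$$0\le U_h\le V^*_h+(H-h+1)(\rho+2/K)\le1 .$$

Next, $P_hg^2=P_hU_{h+1}^2-c_h^2-2c_h(P_hU_{h+1}-c_h)$. This is within $3b_h$ of $\widehat P_hU_{h+1}^2-c_h^2$, which proves the middle claim.

Finally, $\sigma_h^2\le P_hU_{h+1}^2-c_h^2+4b_h+1/H$. Shifting the index gives, for any policy,
$$\mathbb E\sum_h\sigma_h^2\le\mathbb E\sum_h\big(U_h(x_h)^2-c_h(z_h)^2\big)+4[b]+1.$$
Since $U_h\ge c_h$ where $J_h=1$, we have $U_h^2-c_h^2\le2(U_h-c_h)+2(1-J_h)$. Also $\mathbb E\sum_h(U_h-c_h)\le1+[b]$ by telescoping. The total is at most $3+6[b]+2[1-J]\le4$. ∎

We condition on Step 1 and on this event from now on.

### A.2 The Estimator and the Design

**Lemma 4 (One experiment).** Condition on the step-$h$ pairs $z_1,\dots,z_t$, and suppose $\chi=1$. Then $|a_i|\le1$, and
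$$\big|c_h(z)+\mathbb EX-P_hU_{h+1}(z)\big|\le d/K,\qquad \operatorname{Var}X\le\sigma_h(z)\,\mathbb EW .$$

*Proof.* Write $\phi=\phi(z)$, $g=g^w_{h,z}$ and $\Lambda=\Lambda_t$. For every $y$ we have $\omega_i(y)\|\phi_i\|^2_{\Lambda(y)^{-1}}\le1$. Since $\Lambda(y)\succeq\Sigma_t$ and $\chi=1$, we also have $\omega_i(y)\|\phi\|^2_{\Lambda(y)^{-1}}\le1$. Cauchy–Schwarz gives $|a_i|\le1$.

The $y_i$ are independent with laws $\phi_i^\top\mu_h(\cdot)$. Therefore
$$\mathbb EX=\sum_yg(y)\,\phi^\top\Lambda(y)^{-1}\Big(\sum_i\omega_i(y)\phi_i\phi_i^\top\Big)\mu_h(y)=P_hg(z)-K^{-2}\sum_yg(y)\,\phi^\top\Lambda(y)^{-1}\mu_h(y).$$
We have $\|\Lambda(y)^{-1}\phi\|_2\le K\|\phi\|_{\Lambda(y)^{-1}}\le K$ and $\sum_y\|\mu_h(y)\|_2\le d$. This bounds the bias.

The summands of $X$ are independent, and $g^2\le\sigma_h(z)\,\omega^w_{h,z}$ by (1). This bounds the variance. ∎

The next lemma is the central step.

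**Lemma 5 (Telescoping design costs).** Every sequence of tasks $(w_i,\pi_i)_{i\le n}$ satisfies
$$\sum_{t=0}^{n-1}\mathbb E^{\pi_{t+1}}\sum_hF^{w_{t+1}}_{t,h}(z_h)\le10\,dH\log(1+nK^2).$$

*Proof.* Run all $n$ tasks independently, and fix $h$. Let $\chi_t,W_t$ be the quantities (2) computed from the first $t$ runs for the query $(w_{t+1},z_{t+1})$. The step-$h$ part of the left side equals $\mathbb E\sum_t(\chi_tW_t+(1-\chi_t)/\bar\omega)$.

Put $s_i=\|\phi_i\|^2_{\Sigma_i^{-1}}=1-\det\Sigma_{i-1}/\det\Sigma_i$. Then
$$\sum_is_i\le\log\frac{\det\Sigma_n}{\det\Sigma_0}\le d\log(1+nK^2).$$
If $\chi_t=0$, then $s_{t+1}\ge1/(2\bar\omega)$. Hence $\sum_t(1-\chi_t)/\bar\omega\le2\sum_is_i$.

For every $y$, the Sherman–Morrison formula gives
$$\|\phi_i\|^2_{\Lambda_t(y)^{-1}}-\|\phi_i\|^2_{\Lambda_{t+1}(y)^{-1}}=\frac{\omega_{t+1}(y)\,\big(\phi_{t+1}^\top\Lambda_t(y)^{-1}\phi_i\big)^2}{1+\omega_{t+1}(y)\|\phi_{t+1}\|^2_{\Lambda_t(y)^{-1}}}.$$
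The denominator is at most $2$ when $\chi_t=1$. Taking $y=y_i$, we obtain
$$\chi_tW_t\le2\sum_{i\le t}\omega_i(y_i)^2\Big(\|\phi_i\|^2_{\Lambda_t(y_i)^{-1}}-\|\phi_i\|^2_{\Lambda_{t+1}(y_i)^{-1}}\Big).$$
For each $i$ the sum over $t\ge i$ telescopes. Since $\Lambda_i(y_i)\succeq\Sigma_i$, this gives
$$\sum_t\chi_tW_t\le2\sum_i\omega_i(y_i)^2s_i .$$

Condition on $z_1,\dots,z_i$, which determine $s_i$. By Lemma 3 and $|g|\le1$,
$$\mathbb E\,\omega_i(y_i)^2=1+2\,\mathbb Eg^2/\sigma+\mathbb Eg^4/\sigma^2\le4 .$$
Step $h$ thus contributes at most $10\,\mathbb E\sum_is_i$. ∎

**Lemma 6 (Design).** With probability at least $1-\delta/4$, Step 2 can be carried out with $\mathsf p$ episodes, and $\Gamma_{t^*}\lesssim dH\iota/n$.

*Proof.* The random variable defining $F^w_{t,h}(z)$ lies in $[0,n\bar\omega]$. Average it over $\mathsf p$ fresh experiments to get $\widehat F^w_{t,h}(z)$. By Hoeffding's inequality, at a fixed $(w,h,z)$ the error exceeds $1/(16nH)$ with probability at most $e^{-\mathsf p'}$, for any desired polynomial $\mathsf p'$. Both $\log A$ and $\log|\mathcal N|$ are polynomial. So (4) and a union bound give $[|\widehat F^w_t-F^w_t|]\le1/(8n)$ for all $w$.

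Now learn a fresh rough model from $K_0$ episodes. For each $w$, run value iteration for the reward $\widehat F^w_t$, clipping the regressions to $[0,Hn\bar\omega]$. The residuals satisfy
$$[|e|]\le Hn\bar\omega\sqrt{H\mathsf p_0/K_0}\le1/(8n)$$
for some $K_0\le\mathsf p$. Choose the $w$ with the largest computed value, together with its greedy policy. By (3), this meets the requirements of Step 2.

Lemma 5 now gives $\sum_{t<n}\Gamma_t\le10\,dH\log(1+nK^2)+1$. Finally, $\Gamma_{t^*}\le\min_t\Gamma_t+2/n$. ∎

We also condition on Step 2, and write $F_h=F^w_{t^*,h}$ and $\Gamma=\Gamma_{t^*}$.

### A.3 Uniformity over Preferences

In repetition $e$, let
$$\xi_{e,h}(z)=\chi_e\big(X_e-\mathbb E[X_e\mid\text{step-}h\text{ pairs}]\big),\qquad Z_h(z)=\sum_e\xi_{e,h}(z).$$
The next lemma shares the union bound over preferences among the $H$ steps. Put $\Phi=\sqrt H\log A+\min\{m,\sqrt{md}\}$.

**Lemma 7 (Deviations).** With probability at least $1-\delta/4$, every $w$ has numbers $u_h\ge1$ with $(\sum_hu_h^2)^{1/2}\lesssim\iota\Phi$ such that
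$$|Z_h(z)|\le3\sqrt{T\sigma_h(z)F_h(z)u_h}+4nHu_h .$$
This holds outside a set that every policy visits at step $h$ with probability at most $1/K$.

*Proof.* Fix $w$, and put $v_h=\sigma_hF_h$. By Lemma 4, $|\xi_{e,h}|\le2n$ and $\mathbb E\xi_{e,h}^2\le v_h$.

Fix any pairs $z^1,\dots,z^H$. Reveal the runs of one experiment together, step by step. Then the variables $\xi_{e,h}(z^h)$ are martingale differences in $h$, so they are uncorrelated. If all $|\alpha_h|\le1/(2nH)$, the inequality $e^s\le1+s+s^2$ on $[-1,1]$ and independence of the repetitions give
$$\mathbb E\exp\sum_h\big(\alpha_hZ_h(z^h)-\alpha_h^2Tv_h(z^h)\big)\le1.\tag{5}$$

Let $\mathcal G=\{\pm2^{-j}/(2nH):0\le j\le\lceil\log_2K\rceil\}$, and define
$$M_h(z)=\frac1{|\mathcal G|}\sum_{\alpha\in\mathcal G}e^{\alpha Z_h(z)-\alpha^2Tv_h(z)},\qquad \bar M_h=\sum_zq_h(z)M_h(z),\qquad Y_h=\log\Big(1+\frac{\bar M_h}H\Big).$$
By (5), a product of the $\bar M_h$ over any set of steps has expectation at most $1$. Hence $\mathbb Ee^{\sum_hY_h}\le(1+1/H)^H\le e$. A union bound over $\mathcal N$ gives $\sum_hY_h\lesssim m\iota$ for all $w$.

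The variable $Y_h$ depends on $w$ only through $(U_{h+1},c_h,\sigma_h)$. This triple is determined by four rounded vectors in $\mathbb R^d$ of norm $\mathrm{poly}(K)$, so it takes $e^{O(d\iota)}$ values. Since $\mathbb Ee^{Y_h}\le2$, a second union bound gives $Y_h\lesssim d\iota$ for all $w$ and $h$. Together,
$$\sum_hY_h^2\lesssim\iota^2\,m\min\{m,d\}.$$

Set $u_h=Y_h+\log(|\mathcal G|\,dAKH)$, which has the claimed norm. By Lemma 2, every policy visits $\{z:M_h(z)>dAK\bar M_h\}$ with probability at most $1/K$. Outside this set, $|Z_h|\le\alpha Tv_h+u_h/\alpha$ for all positive $\alpha\in\mathcal G$. Choose the largest such $\alpha$ not exceeding $\sqrt{u_h/(Tv_h)}$. It exists because $Tv_h\le K\bar\omega$. ∎

### A.4 Completing the Proof

Let $e_h=\widehat Q_h-r_h-P_h\widehat V_{h+1}$. Clipping ensures $\|\widehat V_h-U_h\|_\infty\le H\rho\le1$. Where $J_h=1$, both clipping intervals contain the quantities being estimated. Therefore
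$$|e_h|\le2(1-J_h)+H\rho\,b_h'+J_hD_h,\qquad D_h=\min\big\{2\rho,\ |c_h+\widehat X_h-P_hU_{h+1}|\big\}.$$
By Lemmas 1 and 3, the first two terms contribute at most $\mathsf pK^{-2/3}$ to $[|e|]$. We split the last term into two cases.

*Pairs with $\sum_e\chi_e<T/2$.* Let $N_h$ be the indicator of these pairs. On them $D_h\le b_h$. A pair with $\mathbb E\chi<3/4$ has $F_h\ge1/(4\bar\omega)$. Any other pair has $N_h=1$ with probability at most $e^{-T/8}$. By (4), with probability $1-\delta/4$ we have $[N]\le4\bar\omega\Gamma+1/K$.

Take $n=\lceil C\mathsf p_0\,dH\bar\omega\,\iota\rceil$. Then Lemma 6 gives
$$[Nb]\le\sqrt{[N][b^2]}\le K^{-1/2}+\mathsf p/K .$$

*The remaining pairs.* Here $D_h\le2|Z_h|/T+d/K$ by Lemma 4. Apply Lemma 7. Its exceptional sets and its term $4nHu_h$ contribute at most $\mathsf p/K$. For the main term, two applications of Cauchy–Schwarz give, for every policy,
$$\mathbb E^\pi\sum_h\sqrt{\frac{\sigma_hF_hu_h}T}\le\sqrt{\frac\Gamma T}\Big(\mathbb E^\pi\sum_h\sigma_hu_h\Big)^{1/2}\le\sqrt{\frac\Gamma T}\Big([\sigma^2]\sum_hu_h^2\Big)^{1/4}\lesssim\iota\sqrt{\frac{dH\Phi}K}.\tag{6}$$

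By (3), with probability at least $1-\delta$, every admissible preference is served with error at most
$$C\iota\sqrt{dH\Phi/K}+\mathsf pK^{-2/3}.$$
Multiplying by $4H$ and solving for $K$ proves the first claim.

*One known reward.* Take $|\mathcal N|=1$. Replace the weights (1) by the constants $\omega_{h,z}=1/\sigma_h(z)^2$, with $\bar\omega=H$. Then $\Lambda_t$ does not depend on $y$. Redefine $W=\|\phi(z)\|^2_{\Lambda_t^{-1}}/\sigma_h(z)^2$. Three steps change:

- In Lemma 4, $\operatorname{Var}U_{h+1}(y_i)\le1/\omega_i$ gives $\operatorname{Var}X\le\|\phi(z)\|^2_{\Lambda_t^{-1}}=\sigma_h^2W$.
- In Lemma 5, $\chi_tW_t\le2\log(\det\Lambda_{t+1}/\det\Lambda_t)$, so the total cost is again $O(dH\iota)$.
- Lemma 7 holds with $\sigma_h^2$ in place of $\sigma_h$, and with $u_h\lesssim\iota+\log A$.

In (6) we then use $\mathbb E^\pi\sum_h\sigma_h^2u_h\le4\max_hu_h$. This replaces $\Phi$ by $\log A$. ∎

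## B Proof of Theorem 2

### B.1 The Hard Instances

Both parts use one template. Its parameters are integers $Q\ge16$ and $k,D,\kappa\ge1$, together with
$$\nu=\frac8{Q^2},\qquad \nu'=\frac{1-\nu}{Q-1}\in\Big[\frac1Q,\frac2Q\Big],\qquad L=\Big\lfloor\frac{Q^2}{64}\Big\rfloor,\qquad B=\Big\lfloor\frac H{8L}\Big\rfloor,\qquad 0<\eta\le\frac\nu2 .$$
There is a set $\mathcal V$ of *sites* and a set of *lines*, with exactly $Q$ lines through each site. Let $\nu_{\ell\ell'}$ equal $\nu$ if $\ell=\ell'$, and $\nu'$ otherwise. For a site $s$ on $\ell$,
$$\sum_{\ell'\ni s}1/\nu_{\ell\ell'}\le2Q^2.\tag{7}$$

**Transitions.** The first half of an episode contains $B$ windows of $4L$ steps. The agent starts in a waiting state and may leave it at the start of one window. It then plays at most $L$ rounds, each consisting of two steps.

1. It chooses a permitted line $\ell$ and moves to the state $(\ell,s)$, where $s$ is uniform on $\ell$. In round 1 every line is permitted.
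2. An arm $i\in[k]$ is selected, and the agent chooses $a\in\{\pm1\}^\kappa$. The next state is a *ticket* $(\ell',j,e)$, with $\ell'\ni s$, $j\in[D]$ and $e=\pm1$. It has probability
$$\frac1{2D}\Big(\nu_{\ell\ell'}+\frac{e\,\eta}\kappa\,\langle a,\theta_{s,\ell',i,j}\rangle\Big).\tag{8}$$

Every window and round has its own unknown vectors $\theta_{s,\ell',i,j}\in[-1,1]^\kappa$. A ticket also records its window and round. The agent either *redeems* the ticket or goes on to the next round. Going on after round $L$ leads to a default account.

**Geometry I, for part (a).** Sites and lines form a projective plane of prime order $Q-1$. Every line is always permitted. The arm is drawn uniformly together with the site and is observed. We set $D=1$. A *route* uses the same line in all rounds.

**Geometry II, for part (b).** The sites are $\mathbb Z_{LQ}\times\mathbb Z_{LQ^2}$. A line is a pair $(s,v)$ with $v\in[Q]$, and its only site is $s$. After a ticket at site $s$, the permitted lines are $(s+(v,v^2),v)$ for $v\in[Q]$. The agent chooses the arm, and $\kappa=1$. A *route* starts anywhere and keeps $v$ fixed.

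In Geometry II, an agent that is at a route's current site and then leaves the route cannot meet it again. Indeed, meeting it $p<L$ rounds later requires $\sum_lv_l=pv$ and $\sum_lv_l^2=pv^2$, since the moduli are too large for wrap-around. These equations force $\sum_l(v_l-v)^2=0$.

**Rewards.** A *customer* $\tau$ is a window together with a route. Each ticket belongs to exactly one customer, the one whose route uses the ticket's line in that window and round.

There will be at most $d^2$ customers. By Hoeffding's inequality they have codes $\psi(\tau)\in\{\pm1\}^{m_0}$, with $m_0=\lceil33\log d\rceil$, whose pairwise inner products are at most $m_0/2$.

The preferences we use are $w=(1,\psi(\tau),u)$. In Geometry II, $u\in\{\pm1\}^{L\times D}$. In Geometry I we fix $u\equiv1$ and omit it from $w$.

Rewards are paid only in special states called *accounts*. The default account has rate $11/16$. Redeeming a round-$t$ ticket $(\ell',j,e)$ that belongs to $\tau'$ leads to the following accounts.

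| Probability | Account | Rate under $w$ |
|---|---|---|
| $1/2$ | $(l,\psi_l(\tau'))$, with $l$ uniform in $[m_0]$ | $(1+\psi_l(\tau)\psi_l(\tau'))/2$ |
| $1/16$ | $(t,j,e)$ | $(1+e\,u_{t,j})/2$ |
| $7/16$ | neutral | $1/2$ |

All rates lie in $[0,1]$ and are linear in $w$. The expected rate of a ticket is
$$\frac12+\frac{\langle\psi(\tau),\psi(\tau')\rangle}{4m_0}+\frac{e\,u_{t,j}}{32}.$$
Thus other customers' tickets are worth less than the default. The customer's own tickets exceed the default by $1/16+e\,u_{t,j}/32$.

In part (a), and in part (b) when $m\le d$, accounts are absorbing and pay their rate in each of the last $\lfloor H/2\rfloor$ steps. Otherwise an account pays $\lfloor H/2\rfloor$ times its rate once and leads to a sink with no reward. We measure values in units of $\lfloor H/2\rfloor$.

**Linear structure.** We use disjoint blocks of coordinates.

- Waiting, leaving the waiting state, choosing a line, and occupying an account or the sink have one-hot features.
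- The feature of a redemption is its probability vector over accounts.
- The feature of a draw (8) has two parts. One is the probability vector $(\nu_{\ell\ell'}\mathbf 1\{s\in\ell'\})_{\ell'}$. The other is $a/\sqrt\kappa$, placed in a block indexed by $(s,i)$.

The perturbation in (8) does not depend on $\ell$, so (8) is linear in this feature. With one-time payments, the accounts $(t,j,e)$ for different $t$ occur at different steps and share coordinates. States that cannot occur at a given step are sent to the sink.

The number of coordinates is $|\mathcal V|k\kappa$ plus a constant multiple of the number of lines and account coordinates. We keep it below $d/2$. Divide all features by $\sqrt2$. Each coordinate of $\mu_h$ then has total variation at most $\sqrt2$, so the norm conditions of Section 2 hold and our preferences are admissible.

**Parameters.** Let $c_0$ be a small constant, and put $k=\lfloor d/(8|\mathcal V|\kappa)\rfloor$.

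- For (a), choose $Q\in[c_0\sqrt H/4,\,c_0\sqrt H]$ with $Q-1$ prime, and $\kappa=\lfloor\min\{\log_2A,d/H\}\rfloor$. There are at most $Q^2$ sites and lines, and $O(H)$ customers.
- For (b), choose $D=\lfloor c_0\min\{m,d\}\rfloor$ and $Q=\max\{16,\lfloor c_0\min\{\sqrt{m/d},d^{1/8}\}\rfloor\}$. There are at most $Q^8$ lines.

When $C$ is large enough, these instances need at most $d/2$ coordinates, $A$ actions and $m$ objectives. We pad them to the exact sizes. They satisfy $|\mathcal V|k\kappa\gtrsim d$ and $BL\gtrsim H$. In part (b) we also have $k\ge4$ and $D\ge32\log(2k)$.

### B.2 Optimal Values

Fix a preference $(\tau,u)$. Using the parameters of $\tau$'s window and of its line $\ell$ in round $t$, define
$$\gamma_t(\theta)=\underset{s\in\ell,\ i\in[k]}{\mathrm{average}}\ \frac{\|\theta_{s,\ell,i,1}\|_1}\kappa\quad\text{(Geometry I)},\qquad \gamma_t(\theta)=\max_i\frac1D\Big|\sum_ju_{t,j}\,\theta_{s,\ell,i,j}\Big|\quad\text{(Geometry II)}.$$
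Both functions are convex in $\theta$ and take values in $[0,1]$.

**Lemma 8.** The optimal value is $V_0+\frac\eta{32}\sum_tp_t\gamma_t(\theta)$, where $V_0$ and $p_t\in[3/4,1]$ do not depend on $\theta$.

*Proof.* Measure values relative to the default. Only the customer's own tickets give a positive excess. Let $G_t$ be the excess of following the route from round $t$, choosing the best actions, and redeeming the first own ticket. Then $G_{L+1}=0$ and
$$G_t=G_{t+1}+\nu\,(1/16-G_{t+1})+\eta\gamma_t/32 .$$
Since $L\nu\le1/8$, induction gives
$$\nu/32\le G_t-G_{t+1}\le\nu/8,\qquad G_t\le1/64 .$$
An own ticket has excess at least $1/32$, so redeeming it is better than following the route further.

In Geometry I, another line meets the route with probability $1/Q$. Choosing it in round $t$ adds at most $(\nu'/16+\eta/32)/Q\le\nu/32$ to $G_{t+1}$. By backward induction, the optimal excess is $G_1$.

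In Geometry II, the agent cannot return to the route after leaving it. If it first reaches the route in round $t$, its best excess is
$$E_t=G_t+(\nu'-\nu)(1/16-G_{t+1}),$$
attained by arriving on another line. We have $E_t-E_{t+1}\ge\nu/32-\nu'\nu/8>0$. So the optimal excess is $E_1=(1-\nu')G_2+\nu'/16+\eta\gamma_1/32$.

In both cases, unrolling the recursion gives coefficients $p_t\ge(1-\nu')(1-\nu)^L\ge3/4$. ∎

### B.3 What Exploration Reveals

Draw all entries of $\theta$ as independent uniform signs. There are $n_\theta=BL|\mathcal V|QkD\kappa$ of them. Let $\bar\theta$ be their posterior mean given the exploration data and the algorithm's random seed.

**Lemma 9.** Suppose that
$$K\le K_*:=\frac{\kappa\,n_\theta}{128\,LQ^2\eta^2}.$$
Then the average of $\mathbb E|\bar\theta_l|$ over all entries $l$ is at most $1/4$.

*Proof.* We use Assouad's method. Consider a draw with line $\ell$, site $s$ and arm $i$. Flipping one entry of $\theta_{s,\ell',i,j}$ changes two probabilities in (8) by $\eta/(D\kappa)$ each. Both are at least $\nu_{\ell\ell'}/(4D)$. Since $\mathrm{KL}\le\chi^2$, the divergence is at most $8\eta^2/(D\kappa^2\nu_{\ell\ell'})$.

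By (7), the sum of these bounds over all entries is at most $16\eta^2Q^2/\kappa$ per draw. There are at most $KL$ draws. Let $\mathrm{KL}_l$ be the divergence between the laws of the data before and after flipping entry $l$. The chain rule gives, for every $\theta$,
$$\sum_l\mathrm{KL}_l\le16\,KL\,\eta^2Q^2/\kappa\le n_\theta/8 .$$

Now $\mathbb E|\bar\theta_l|$ is the total variation distance between the data laws given $\theta_l=1$ and given $\theta_l=-1$. By convexity and Pinsker's inequality, it is at most $(\mathbb E\,\mathrm{KL}_l/2)^{1/2}$. Averaging over $l$ and applying Jensen's inequality finishes the proof. ∎

**Lemma 10.** If $K\le K_*$, there is a random preference for which every planning rule has expected error at least $L\eta/200$.

*Proof.* Choose the customer $\tau$ uniformly. In Geometry I this determines the preference.

In Geometry II we also choose $u$. Each observed ticket depends on a single sign, so the posterior is a product measure. For each round $t$, choose an arm $i_t$ uniformly. Write $\theta_{i,j}$ for the signs of $\tau$'s line in that round. Independently for each $j$, couple a uniform sign $u_{t,j}$ with $\theta_{i_t,j}$ so that
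$$\mathbb E[\theta_{i_t,j}\mid\text{data},\tau,i_t,u_{t,j}]=\bar\theta_{i_t,j}+u_{t,j}\,(1-|\bar\theta_{i_t,j}|).$$
Such a coupling exists because the right side lies in $[-1,1]$ and has mean $\bar\theta_{i_t,j}$. The array $u$ is uniform and independent of the data and of the arms $i_t$.

Let $\tilde\theta$ be the posterior mean given the data, the seed and the preference. Under this posterior, the parameters of different rounds are independent. The probability of a trajectory is affine in the parameters of each round. Hence the posterior mean value of any policy equals its value in the MDP with parameter $\tilde\theta$. By Lemma 8, the expected error is at least
$$\frac\eta{32}\sum_tp_t\,\mathbb E\big[\gamma_t(\theta)-\gamma_t(\tilde\theta)\big].\tag{9}$$
Every term is nonnegative by convexity. We show that their expectations average at least $1/4$ over $t$.

In Geometry I, $\gamma_t(\theta)=1$ and $\tilde\theta=\bar\theta$. By Lemma 9, $\mathbb E\gamma_t(\bar\theta)$ averages at most $1/4$.

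In Geometry II, $\mathbb E[u_{t,j}\theta_{i_t,j}]=1-\mathbb E|\bar\theta_{i_t,j}|$. By Lemma 9, $\mathbb E\gamma_t(\theta)$ averages at least $3/4$. The arm $i_t$ remains uniform given $u$, so
$$\tilde\theta_{i,j}=\bar\theta_{i,j}+u_{t,j}(1-|\bar\theta_{i,j}|)/k .$$
The maximal inequality for $2k$ Rademacher sums then gives
$$\mathbb E\gamma_t(\tilde\theta)\le\sqrt{2\log(2k)/D}+1/k\le1/2 .$$

In both cases, (9) is at least $\frac\eta{32}\cdot\frac34\cdot\frac L4\ge L\eta/200$. ∎

### B.4 Completing the Proof

Let $\epsilon'=\epsilon/\lfloor H/2\rfloor$ and $\eta=400\epsilon'/L$. Since $L\nu\ge1/16$, the condition $\epsilon\le cH$ ensures $\eta\le\nu/2$. Suppose an $(\epsilon,10^{-5})$-PAC algorithm uses $K\le K_*$ episodes.

We first limit its error on the failure event. By (7), under any policy the trajectory laws for the parameters $\theta$ and $0$ have KL divergence at most $2LQ^2\eta^2$. Their total variation distance is thus at most $Q\sqrt L\,\eta\le12L\eta$. So the error of a policy differs by at most $24L\eta$ between the two MDPs.

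Modify the planning rule as follows. If its output has error above $\epsilon'+24L\eta$ in the known MDP with parameter $0$, replace the output by an optimal policy of that MDP. Outputs that are $\epsilon'$-optimal in the true MDP are unchanged. All outputs now have error at most $\epsilon'+48L\eta$.

The PAC guarantee covers all preferences at once, including the random preference of Lemma 10. The expected error is therefore at most
$$\epsilon'+48\cdot10^{-5}L\eta<L\eta/200,$$
which contradicts Lemma 10. Hence
$$K>K_*=\frac{B\,(|\mathcal V|k\kappa)\,D\kappa}{128\,Q\,\eta^2}\gtrsim\frac{dH^3}{\epsilon^2}\,QD\kappa .$$

In part (a), $QD\kappa\gtrsim\sqrt H\min\{\log A,d/H\}$. In part (b), $QD\kappa\gtrsim\min\{m,\sqrt{md},d^{9/8}\}$. ∎
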